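# Open-Loop Control of Cooperative Networks with Random Disturbances: Link-by-Link Bounds and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive monotone system whose disturbance set has a greatest element can be kept in a lower safe set without measurements whenever it can be kept there at all. In this paper, we study what remains of this principle when the disturbances are random, bounded, and independent across time and components. We show that a time-invariant cooperative system with a conservation law does not amplify their fluctuations. As a consequence, under any fixed-time plan, each link of a signalized network with deterministic capacities and turning ratios obeys the mean and exponential tail bounds of a single queue fed directly by the sources. The network may have any size and any cycles. We then compare fixed-time plans with all controllers, including those that know the future. For junctions with a bounded number of approaches of comparable capacity, feedback reduces the mean number of vehicles by at most a factor proportional to the trip length, up to an additive term independent of the demand. For large buffers, it increases the exponent of the time to congestion by at most an explicit buffer pooling factor. An example shows that both factors have the right order.

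## I. Introduction

Whether a control loop needs sensors is a basic design question for large networks. Sadraddini and Belta [1] gave a clear answer for worst-case safety of cooperative systems. If the disturbances lie in a box and the safe set is a lower-set, then repeating a finite control sequence, called an *s-sequence*, is almost as powerful as any feedback. This line of work continued with temporal logic specifications [2] and with algorithms for invariant sets [3], [4].

The worst-case answer requires capacity for the peak demand on all links at all times. Urban traffic networks, which motivated [1], usually have capacity only for the mean demand. No controller is then safe forever, and the quantities of interest are the mean queue and the time until congestion. Two questions arise: what does a fixed-time plan guarantee, and how much more can feedback achieve? The difficulty is that the inflow of an interior link has already passed through many queues. It is correlated in time, correlated with the other flows, and on a cycle it depends on the link's own past.

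The key result of this paper is that cooperativity removes this difficulty. Suppose that arrivals are bounded, independent across links and i.i.d. in time, and that capacities and turning ratios are deterministic. Let $\lambda_l$ and $V_l$ be the mean and variance of the flow that link $l$ would receive if all vehicles traveled instantly. Under any plan of period $T$ that gives $l$ an average capacity $r_l>\lambda_l$, we prove that

$$
\mathbb E\,x_l(t)\ \le\ T\lambda_l+\frac{V_l}{2(r_l-\lambda_l)}\qquad\text{for all } t .
$$

The second term is Kingman's bound for a single queue [5], with the same constant. The tail exponent of the single queue carries over as well (Theorem 2). Nothing is assumed about the other links, which may even be overloaded. These bounds lead to the comparison with feedback, for delay (Theorem 3) and for safety (Theorem 4).

Delay formulas for an isolated junction go back to Webster [6]. Muralidharan, Pedarsani and Varaiya [7] analyzed fixed-time networks with deterministic demand, and described an exact stochastic analysis beyond very simple examples as intractable. Monotonicity and bounds for stochastic fluid networks were studied by Kella and Whitt [8]. Moment generating function bounds can be propagated from queue to queue [9], but each queue then adds a burstiness term, and dependent flows weaken the exponent. The preservation of effective bandwidths has been studied in the large deviations limit for single queues and in-trees [10], [11]. We are not aware of an earlier bound that holds at every link, at every time and in every topology with the constants of a single queue.

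This work is also related to performance bounds for controlled queueing networks. Our bounds on arbitrary controllers use the standard workload argument [12], [13]. Shah, Walton and Zhong [14] obtained optimal queue-size scaling for a class of single-hop networks by a feedback policy. Here the networks are multi-hop and the policy uses no measurements. Our main tool is Harris' inequality [15]. Bounding an exponential moment by a mean under a shifted law is an idea that also appears in the study of growth models, see e.g. [16].

The rest of the paper proceeds as follows. Sec. II collects two classical facts and Sec. III states the problems. Sec. IV proves the fluctuation theorem for cooperative systems, and Sec. V applies it to fixed-time plans. Sec. VI bounds the value of feedback. Sec. VII contains two case studies: one in which feedback has no effect on the safety exponent, and one in which our bounds are attained up to constants.

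## II. Preliminaries

For vectors, $a\preceq b$ means $a_i\le b_i$ for all $i$, and $\mathcal R(b)=\{x:0\preceq x\preceq b\}$. A set $\mathcal S\subseteq\mathbb R^n_+$ is a *lower-set* if $x\in\mathcal S$ implies $\mathcal R(x)\subseteq\mathcal S$. A function is *increasing* if it preserves $\preceq$. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$ for scalars.

**Proposition 1** (Harris [15], [17]). *If $F$ and $F'$ are bounded increasing Borel functions of finitely many independent real random variables, then $\operatorname{Cov}(F,F')\ge0$.*

**Proposition 2** (see, e.g., [18]). *Let $\zeta(t)\ge-1$ be bounded and i.i.d., with mean $-s<0$ and variance $\sigma^2$. Let $q(0)=0$ and $q(t+1)=(q(t)+\zeta(t))^+$.*

1. *$\mathbb E q(t)$ increases to a limit that lies between $\frac{\sigma^2}{2s}-\frac{1-s}{2}$ and $\frac{\sigma^2}{2s}$.*
2. *If $\theta>0$ and $\mathbb Ee^{\theta\zeta}=1$, then $\mathbb P(q(t)>y)\le e^{-\theta y}$ for $y\ge0$. Moreover, the first time at which $q$ exceeds $y$ has mean at most $e^{(\theta+o(1))y}$ as $y\to\infty$.*

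We recall the reasons. In steady state, $\iota=(q+\zeta)^-$ lies in $[0,1]$ and has mean $s$. Squaring the recursion gives $2s\,\mathbb Eq=\sigma^2+s^2-\mathbb E\iota^2$, which yields 1). The tail bound in 2) is Lundberg's inequality. Under the law tilted by $e^{\theta\zeta}$ the steps have a mean $\mu>0$. Hence, under the original law, a block of $\lceil(1+\varepsilon)y/\mu\rceil$ steps has sum above $y$ with probability at least $\frac12e^{-\theta(1+2\varepsilon)y}$ for large $y$. Disjoint blocks are independent, which gives the last claim.

## III. Problem Statement and Approach

### A. Motivating Application: Urban Traffic Networks

We use the model of [19] in the cooperative form given in [1]. There are $n$ links. Link $l$ holds $x_l$ vehicles, has capacity $c_l>0$ and receives $w_l$ exogenous vehicles in one step. Starting from $x(0)=0$,

$$
x_l(t+1)=x_l(t)-z_l(t)+w_l(t)+\sum_k\beta_{kl}z_k(t),\qquad z_l=\min(x_l,\ c_lu_l). \tag{1}
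$$

The turning matrix $\beta$ is nonnegative, with row sums at most one and spectral radius less than one. We set $G=(I-\beta)^{-1}$. Thus $G_{il}$ is the mean number of times that a vehicle now on link $i$ will leave link $l$.

Each link $l$ ends at a junction $j(l)$. A junction has at most $D$ incoming links, called its *approaches*, and these are partitioned into *phases*. A *control* gives the green light to at most one phase of each junction: $u_l=1$ on the links of that phase and $u_l=0$ on the others. A *relaxed control* assigns to the phases of each junction nonnegative fractions of total at most one, and $u_l$ is the fraction of the phase of $l$. For every fixed relaxed control, the right-hand side of (1) is increasing in $(x,w)$. That is, the system is *cooperative*.

**Remark 1.** We use (1) on the whole orthant. The model with spillback agrees with (1) on the cooperative region described in [1]. For a safe set inside that region, both models therefore have the same time of first exit.

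### B. Problem Formulation

**Assumption 1.** The variables $w_i(t)$ are independent over $i$ and $t$, their laws do not depend on $t$, and $w(t)\in\mathcal R(w^*)$ for some $w^*$.

The variances are arbitrary, and many of them may be zero. The *free flow* of link $l$ is $\xi_l(t)=\sum_iG_{il}w_i(t)$. We denote

$$
\lambda_l=\mathbb E\xi_l,\qquad V_l=\operatorname{Var}\xi_l=\sum_iG_{il}^2\operatorname{Var}w_i,\qquad \psi_l(\theta)=\log\mathbb Ee^{\theta\xi_l}.
$$

The load of a phase $p$ is $\rho_p=\max_{l\in p}\lambda_l/c_l$. The load $\rho_j$ of a junction is the sum of the loads of its phases.

**Assumption 2.** $\rho_j<1$ for every junction $j$.

**Definition 1.** A *plan* is a periodic sequence of controls fixed in advance. A *controller* is any measurable rule for choosing the controls. It may depend on the whole disturbance sequence, including its future.

The *delay cost* is $J=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\|x(t)\|_1$. Its infimum over plans is $J_{\rm per}$, and its infimum over controllers is $J_{\rm fb}$.

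A *safe set* $\mathcal S$ is a bounded lower-set that contains a neighborhood of the origin in $\mathbb R_+^n$. Let $\tau_m$ be the first time at which $x(t)\notin m\mathcal S$. The *safety exponents* are

$$
\gamma_{\rm per}(\mathcal S)=\sup_{\text{plans}}\ \liminf_{m\to\infty}\frac{\log\mathbb E\tau_m}{m},\qquad
\gamma_{\rm fb}(\mathcal S)=\limsup_{m\to\infty}\ \sup_{\text{controllers}}\frac{\log\mathbb E\tau_m}{m}.
$$

Both lie in $[0,\infty]$, and both are multiplied by $\alpha$ when $\mathcal S$ is replaced by $\alpha\mathcal S$. Clearly $J_{\rm fb}\le J_{\rm per}$ and $\gamma_{\rm per}\le\gamma_{\rm fb}$.

**Problem 1.** Given a plan, bound the queue of a link in terms of its own free flow and its own green time.

**Problem 2.** Bound $J_{\rm per}$ in terms of $J_{\rm fb}$, and $\gamma_{\rm fb}$ in terms of $\gamma_{\rm per}$, uniformly in the loads and in the laws of the disturbances.

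Our approach is to show that, under a plan, each link obeys the bounds of a single queue fed by its free flow. Under any controller, the work pending at a junction dominates a single queue fed by the free flows of its approaches. The two queues can then be compared directly.

## IV. Fluctuations in Cooperative Systems

The results of this section do not use the form of (1). Consider

$$
x(t+1)=f(x(t),w(t)),\qquad a(t)=h(x(t),w(t)),\qquad x(0)=0, \tag{2}
$$

where $x\in\mathbb R^n_+$, the disturbance $w\in\mathbb R^d_+$ satisfies Assumption 1, and $a\ge0$ is a scalar output. The maps $f$ and $h$ are continuous and increasing.

**Definition 2.** The output is *conserved with gain* $g\in\mathbb R^d_+$ if there is a continuous increasing function $\Phi$ with $\Phi(0)=0$ such that

$$
\Phi(f(x,w))-\Phi(x)=g^\top w-h(x,w)\qquad\text{for all }x,w .
$$

In words, $\Phi(x)$ is the amount of output that is still stored in the system. Let $\lambda$, $V$ and $\psi$ be the mean, the variance and the logarithmic moment generating function of $g^\top w$. We feed the output into a queue of rate $r$:

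$$
b(0)=0,\qquad b(t+1)=(b(t)+a(t)-r)^+ . \tag{3}
$$

We also write $A(t)=\sum_{k<t}a(k)$ and $Y(t)=\sum_{k<t}g^\top w(k)$. Throughout this section the output is assumed to be conserved with gain $g$.

**Lemma 1.**

1. *For each $t$, the variables $a(t)$, $b(t)$, $A(t)-b(t)$ and $Y(t)-A(t)$ are nonnegative, bounded and increasing functions of the disturbances.*
2. *$\mathbb Ea(t)$ and $\mathbb Eb(t)$ are nondecreasing in $t$, and $\mathbb Ea(t)\le\lambda$.*

*Proof.* By induction, $x(t)$, $a(t)$ and $b(t)$ are increasing in the disturbances. The other two variables are

$$
A(t)-b(t)=\min_{0\le k\le t}\,[A(k)+r(t-k)],\qquad Y(t)-A(t)=\Phi(x(t)).
$$

Both are nonnegative and increasing, and $b(t)\le A(t)\le Y(t)$ gives boundedness.

For 2) we use Loynes' argument [20]. Resetting $(x,b)$ to zero at time $1$ can only decrease $a(t+1)$ and $b(t+1)$, and it gives them the laws of $a(t)$ and $b(t)$. So the means are nondecreasing. Since $\mathbb EA(t)\le\mathbb EY(t)=\lambda t$ for all $t$, the nondecreasing sequence $\mathbb Ea(t)$ cannot exceed $\lambda$. ∎

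For $\eta\ge0$, let $\mathbb E_\eta$ denote expectation when the law of every $w(k)$ is tilted by the factor $e^{\eta g^\top w-\psi(\eta)}$. The tilted disturbances still satisfy Assumption 1. Under them, $g^\top w$ has mean $\psi'(\eta)$ and variance $\psi''(\eta)$. The next lemma plays the role that the greatest disturbance plays in [1].

**Lemma 2.** *Let $F$ be a bounded Borel function of $w(0),\dots,w(t-1)$ such that both $F$ and $Y(t)-F$ are increasing. Then, for $\theta\ge0$,*

$$
\log\mathbb Ee^{\theta F}\le\int_0^\theta\mathbb E_\eta F\,d\eta .
$$

*Proof.* Let $R=e^{-\eta(Y(t)-F)}$, which is a positive decreasing function. Then

$$
\frac{d}{d\eta}\log\mathbb Ee^{\eta F}=\frac{\mathbb E[Fe^{\eta F}]}{\mathbb E[e^{\eta F}]}=\frac{\mathbb E_\eta[FR]}{\mathbb E_\eta[R]}\le\mathbb E_\eta F ,
$$

where the inequality is Proposition 1 for the tilted product law. Integration over $\eta$ completes the proof. ∎

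**Theorem 1.** *Let the output of (2) be conserved with gain $g$, and let Assumption 1 hold. Then the following hold for all $t\ge t'\ge0$, $\theta>0$ and $y\ge0$.*

1. *$\log\mathbb Ee^{\theta(A(t)-A(t'))}\le(t-t')\,\psi(\theta)$.*
2. *If $r>\lambda$, then $\mathbb Eb(t)\le\dfrac{V}{2(r-\lambda)}$.*
3. *If $\theta r>\psi(\theta)$, then $\mathbb P(b(t)>y)\le\dfrac{e^{-\theta y}}{e^{\theta r-\psi(\theta)}-1}$.*
4. *If $r>\psi'(\theta)$, then $\mathbb Ee^{\theta b(t)}\le\sqrt{\dfrac{r-\lambda}{r-\psi'(\theta)}}$.*

*Proof.* 1) Let $F=A(t)-A(t')$. By Lemma 1, both $F$ and $Y(t)-F=[Y(t)-A(t)]+A(t')$ are increasing. Lemma 1 applied to the tilted law gives $\mathbb E_\eta F\le(t-t')\psi'(\eta)$. The claim follows from Lemma 2.

2) Proposition 1, applied to $A(t)-b(t)$ and $a(t)$, gives

$$
\operatorname{Cov}(b(t),a(t))\le\operatorname{Cov}(A(t),a(t)).
$$

Applied to $A(H)$ and $Y(H)-A(H)$, it gives $\operatorname{Var}A(H)\le\operatorname{Var}Y(H)=HV$. Since $A(t+1)=A(t)+a(t)$, these two facts yield

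$$
\sum_{t<H}\big[2\operatorname{Cov}(b(t),a(t))+\operatorname{Var}a(t)\big]\le\operatorname{Var}A(H)\le HV . \tag{4}
$$

Let $s(t)=r-\mathbb Ea(t)$. By Lemma 1, it decreases to a limit $s_\infty\ge r-\lambda$. Let $\iota(t)=(b(t)+a(t)-r)^-$. Then $b(t+1)^2+\iota(t)^2=(b(t)+a(t)-r)^2$. Taking expectations, summing over $t<H$ and using (4), we obtain

$$
2(r-\lambda)\sum_{t<H}\mathbb Eb(t)\le HV+\sum_{t<H}\big[s(t)^2-\mathbb E\iota(t)^2\big]. \tag{5}
$$

From (3), $\sum_{t<H}\iota(t)=b(H)+rH-A(H)$, and this has mean at least $Hs_\infty$. By Jensen's inequality, $\sum_{t<H}\mathbb E\iota(t)^2\ge Hs_\infty^2$. The last sum in (5) is therefore at most $o(H)$. Dividing by $H$ bounds the limiting time average of $\mathbb Eb(t)$ by $V/(2(r-\lambda))$. Since $\mathbb Eb(t)$ is nondecreasing, the bound holds for every $t$.

3) We have $b(t)=\max_{0\le k\le t}[A(t)-A(t-k)-rk]$. By 1), the term with index $k\ge1$ exceeds $y$ with probability at most $e^{-\theta y}e^{-k(\theta r-\psi(\theta))}$. Summing over $k$ gives the claim.

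4) Lemma 2 applies to $F=b(t)$, because $Y(t)-b(t)=[Y(t)-A(t)]+[A(t)-b(t)]$ is increasing. Part 2) for the tilted law gives

$$
\mathbb E_\eta b(t)\le\frac{\psi''(\eta)}{2(r-\psi'(\eta))},\qquad 0\le\eta\le\theta.
$$

The integral of the right-hand side over $[0,\theta]$ is $\frac12\log\frac{r-\lambda}{r-\psi'(\theta)}$. ∎

None of these bounds involves $f$, $h$ or the dimension of $x$. When $a=g^\top w$, part 1) is an equality, part 2) is asymptotically exact as $r\downarrow\lambda$, and part 3) gives the exact decay rate.

**Remark 2.** The proof of 2) uses only boundedness, stationarity and the conclusion of Proposition 1. It therefore covers all bounded stationary disturbances that are *associated* in the sense of [17], with $V=\limsup_H\operatorname{Var}Y(H)/H$.

## V. Fixed-Time Plans

We now solve Problem 1. The phase order and the offsets of the plan are arbitrary, and all-red intervals are allowed.

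**Theorem 2.** *Let Assumption 1 hold, and apply to (1) any $T$-periodic sequence of controls or relaxed controls. Let $r_l=\frac{c_l}{T}\sum_{t<T}u_l(t)$. If $r_l>\lambda_l$, then for all $t$*

$$
\mathbb Ex_l(t)\le T\lambda_l+\frac{V_l}{2(r_l-\lambda_l)} . \tag{6}
$$

*If $\theta>0$ and $\theta r_l>\psi_l(\theta)$, then for all $t$ and all $y\ge0$*

$$
\mathbb P\big(x_l(t)>Tr_l+y\big)\le\frac{e^{-\theta y}}{e^{T(\theta r_l-\psi_l(\theta))}-1}. \tag{7}
$$

*Proof.* Extend the plan periodically and the disturbances independently to negative times. Starting the empty network earlier can only increase $x(t)$. After a cyclic shift of the plan, we may thus assume that $t$ is a multiple of $T$.

Take one period as one step of (2). Its disturbance consists of the $nT$ arrivals of that period, and its output $a$ is the total inflow of link $l$ during the period. Both the period map and the output are continuous and increasing.

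Multiplying (1) by $G^\top$ gives

$$
G^\top x(t+1)=G^\top x(t)+\xi(t)-z(t). \tag{8}
$$

Let $\Phi(x)=(G^\top x)_l-x_l$. This function is increasing because $G-I$ is nonnegative. By (8) and (1), its change in one time step is $\xi_l(t)$ minus the inflow of $l$. So $a$ is conserved, and the corresponding $g^\top w$ is the sum of $\xi_l$ over the period. This sum has mean $T\lambda_l$, variance $TV_l$ and logarithmic moment generating function $T\psi_l$.

During period $k$, link $l$ would discharge $\min(x_l(kT),Tr_l)$ if it had no inflow. With inflow it discharges at least as much. Hence

$$
x_l((k+1)T)\le(x_l(kT)-Tr_l)^++a(k).
$$

Let $b$ be the queue (3) with rate $Tr_l$. By induction, $(x_l(kT)-Tr_l)^+\le b(k)$, and so $x_l((k+1)T)\le b(k)+a(k)$. Now (6) follows from Theorem 1, part 2), and Lemma 1. The bound (7) follows from Theorem 1, part 3). ∎

Summing (7) over the links and over a horizon bounds the probability of congestion within that horizon. This certificate is checked one link at a time and requires no simulation of the network.

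The term $T\lambda_l$ in (6) is smallest for a constant relaxed control, for which $T=1$. We next show that relaxed controls can be implemented with an error that does not depend on the disturbances. The proof combines sum-up rounding [21] with the usual Lipschitz estimate for the reflection map [22]. We write $c$ for the vector of capacities.

**Lemma 3.** *Let $\tilde u(t)$ be relaxed controls and let $\tilde x(t)$ be the resulting state.*

1. *There are controls $u(t)$, determined by $\tilde u(0),\dots,\tilde u(t)$, whose state satisfies $|x_l(t)-\tilde x_l(t)|\le4D(G^\top c)_l$ for all $l$ and $t$. If $\tilde u$ is constant and its entries are multiples of $1/T$, then $u$ is a plan of period $T$.*
2. *Define $x^*$ by the first equation of (1) with $z_l=c_l\tilde u_l$ and $x^*(0)=0$. If $x^*(t)\succeq0$ for all $t$, then $|\tilde x_l(t)-x_l^*(t)|\le(G^\top c)_l$.*

*Proof.* Let $Z_l(t)$, $C_l(t)$ and $\bar w_l(t)$ be the sums of $z_l$, $c_lu_l$ and $w_l$ over the times before $t$. Let $I(t)=\bar w(t)+\beta^\top Z(t)$, with $I(-1)=0$. Then $x=I-Z$ and $Z_l(t+1)=\min(Z_l(t)+c_lu_l(t),\,I_l(t))$. Therefore

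$$
Z_l(t)=\min_{0\le k\le t}\big[I_l(k-1)+C_l(t)-C_l(k)\big]. \tag{9}
$$

The same formula holds with tildes.

1) At each junction, treat all-red as one more phase, which receives the unused fraction. Keep a deficit for each phase, initially zero. At each step, add the current fractions to the deficits, select the phase with the largest deficit, and subtract one from it. Ties are broken in a fixed order.

The selected deficit is positive before the subtraction, so all deficits stay above $-1$. They sum to zero, so none exceeds $D$. Thus $|C_l-\tilde C_l|\le Dc_l$. Let $e_l$ be the maximum of $|Z_l-\tilde Z_l|$ over a finite horizon. By (9), $e\preceq2Dc+\beta^\top e$, and hence $e\preceq2DG^\top c$. Finally, $|x_l-\tilde x_l|\le e_l+(\beta^\top e)_l\le4D(G^\top c)_l$.

In the constant case, the deficits at time $T$ are integers above $-1$ with sum zero. They all vanish, and the sequence repeats.

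2) Let $e_l$ be the maximum of $\tilde C_l-\tilde Z_l\ge0$ over a finite horizon. The hypothesis states that $\bar w+\beta^\top\tilde C\succeq\tilde C$. So $\tilde I_l(k-1)\ge\tilde C_l(k)-c_l-(\beta^\top e)_l$, and (9) gives $e\preceq c+\beta^\top e$. Hence $e\preceq G^\top c$. The vector $\tilde x-x^*=(\tilde C-\tilde Z)-\beta^\top(\tilde C-\tilde Z)$ lies between $-\beta^\top e$ and $e$, which proves the claim. ∎

## VI. The Value of Feedback

In this section we solve Problem 2. Assumptions 1 and 2 are in force.

**Definition 3.** A *conflict set* $K$ consists of one link from each phase of a junction. Its *workload* and its *input* are

$$
W_K(x)=\sum_{l\in K}\frac{(G^\top x)_l}{c_l},\qquad \xi_K=\sum_{l\in K}\frac{\xi_l}{c_l}.
$$

We set $s_K=1-\mathbb E\xi_K>0$ and $\omega_K(\mathcal S)=\sup_{x\in\mathcal S}W_K(x)$.

The workload is the green time that the links of $K$ need for all vehicles now in the network. A controller can move these vehicles from link to link, but it cannot reduce the workload faster than one unit per step.

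**Lemma 4.** *For every conflict set $K$:*

1. *under any controller, $\liminf_t\mathbb EW_K(x(t))\ge\operatorname{Var}\xi_K/(2s_K)$;*
2. *if $\theta>0$ and $\log\mathbb Ee^{\theta\xi_K}\ge\theta$, then $\gamma_{\rm fb}(\mathcal S)\le\theta\,\omega_K(\mathcal S)$.*

*Proof.* At most one link of $K$ is green at a time, and $z_l\le x_l\le(G^\top x)_l$. So $\sum_{l\in K}z_l/c_l\le\min(1,W_K(x))$. By (8),

$$
W_K(x(t+1))\ge\big(W_K(x(t))-1\big)^++\xi_K(t).
$$

Let $q$ be the process of Proposition 2 with $\zeta=\xi_K-1$. On every sample path, induction gives $(W_K(x(t))-1)^+\ge q(t)$ and $W_K(x(t+1))\ge q(t)+\xi_K(t)$. Since $\mathbb E\xi_K=1-s_K$, part 1) follows from Proposition 2.

In part 2), convexity and $\mathbb E\zeta<0$ give a $\theta'\in(0,\theta]$ with $\mathbb Ee^{\theta'\zeta}=1$. The state is outside $m\mathcal S$ whenever $q(t)>m\,\omega_K(\mathcal S)$. Proposition 2 then bounds $\mathbb E\tau_m$ by $e^{(\theta'\omega_K(\mathcal S)+o(1))m}$, uniformly over controllers. ∎

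### A. Delay

Let $L=\max_i\sum_lG_{il}$ be the *trip length*, i.e. the largest mean number of links that a vehicle still has to traverse. Let $\kappa$ be the largest ratio between the capacities of two approaches of the same junction.

**Theorem 3.** *Under Assumptions 1 and 2, there is a plan of period $T=\lceil2D/(1-\max_j\rho_j)\rceil$, computed from the mean arrivals alone, whose delay cost satisfies*

$$
J\le2\kappa D^2L\,J_{\rm fb}+5DL\|c\|_1 .
$$

*Proof.* For a phase $p$ of junction $j$, let $\tilde u_p$ be the smallest multiple of $1/T$ that is at least $\rho_p+(1-\rho_j)/(2D)$. These fractions sum to at most one at each junction. Let $\tilde x$ be the state under this constant relaxed control, and let the plan be its rounding from Lemma 3.

Fix a link $l$ in phase $p$ of junction $j$. Let $K_l$ consist of $l$ and a most loaded link of each other phase of $j$. Then $s_{K_l}=1-\rho_j+\rho_p-\lambda_l/c_l$. Consequently,

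$$
c_l\tilde u_p-\lambda_l\ge\frac{c_l\,s_{K_l}}{2D}.
$$

Moreover $\operatorname{Var}\xi_{K_l}\ge V_l/c_l^2$, because the $w_i$ are independent and their coefficients are nonnegative. Let $\hat x$ be the state under an arbitrary controller. Theorem 2 with period one and Lemma 4 give, for all $t$,

$$
\mathbb E\tilde x_l(t)\le\lambda_l+2Dc_l\,\frac{\operatorname{Var}\xi_{K_l}}{2s_{K_l}}\le\lambda_l+2Dc_l\liminf_{k\to\infty}\mathbb EW_{K_l}(\hat x(k)). \tag{10}
$$

Each link belongs to at most $D$ of the sets $K_l$. Hence

$$
\sum_lc_lW_{K_l}(\hat x)\le\kappa D\|G^\top\hat x\|_1\le\kappa DL\|\hat x\|_1 .
$$

Summing (10) over $l$ and taking the infimum over controllers gives $\mathbb E\|\tilde x(t)\|_1\le\|c\|_1+2\kappa D^2LJ_{\rm fb}$. Rounding adds at most $4D\|G^\top c\|_1\le4DL\|c\|_1$. ∎

Inequality (10) is a local statement. Up to the factor $2D$ and additive constants, the queue of a link under the plan, measured in green time, is no larger than the work that any controller must hold for that junction somewhere in the network.

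### B. Safety

For a safe set $\mathcal S$, let $\omega_j$ be the largest $\omega_K(\mathcal S)$ among the conflict sets of junction $j$. Define the box

$$
\mathcal S^\sharp=\{x\succeq0:\ x_l\le c_l\,\omega_{j(l)}\ \text{for all }l\}.
$$

In $\mathcal S^\sharp$, each approach has room for all the work that $\mathcal S$ allows for its junction. If $\mathcal S=\mathcal R(B)$ is a box, its *pooling factor* is $\Pi=\max_lc_l\,\omega_{j(l)}/B_l$.

**Theorem 4.** *Under Assumptions 1 and 2, every safe set satisfies $\gamma_{\rm per}(\mathcal S^\sharp)\ge\gamma_{\rm fb}(\mathcal S)$. In particular, if $\mathcal S$ is a box, then*

$$
\gamma_{\rm per}(\mathcal S)\le\gamma_{\rm fb}(\mathcal S)\le\Pi\,\gamma_{\rm per}(\mathcal S).
$$

*Proof.* Fix $0<\gamma<\gamma_{\rm fb}(\mathcal S)$ and put $\theta_j=\gamma/\omega_j$. By Lemma 4, every conflict set $K$ of junction $j$ satisfies $\log\mathbb Ee^{\theta_j\xi_K}<\theta_j$. The variables $e^{\theta_j\xi_l/c_l}$ are positive and increasing, so repeated use of Proposition 1 gives

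$$
\sum_{l\in K}\psi_l(\theta_j/c_l)\le\log\mathbb Ee^{\theta_j\xi_K}<\theta_j .
$$

Choose $K$ so as to maximize the left-hand side. It follows that the numbers $\max_{l\in p}\psi_l(\theta_j/c_l)/\theta_j$ sum to less than one over the phases $p$ of $j$. Take rational green shares that are strictly larger than these numbers and still sum to at most one. Take any plan with these shares.

For an approach $l$ of $j$, the bound (7) applies with $\theta=\theta_j/c_l$. It gives $\mathbb P(x_l(t)>mc_l\omega_j)\le Me^{-\gamma m}$, with $M$ independent of $t$, $l$ and $m$. The exit time from $m\mathcal S^\sharp$ therefore satisfies $\mathbb P(\tau_m\le t)\le tnMe^{-\gamma m}$. Summing the complementary probabilities gives

$$
\mathbb E\tau_m\ge\frac{e^{\gamma m}}{2nM}. \tag{11}
$$

Thus $\gamma_{\rm per}(\mathcal S^\sharp)\ge\gamma$. For a box, $\mathcal S^\sharp\subseteq\Pi\mathcal S$. ∎

At the level of exponents, the benefit of feedback is thus limited by its ability to share buffer space. The factors $L$ and $\Pi$ need not grow with the network. If all row and column sums of $\beta$ are at most $1-\varepsilon$, and all capacities and all buffers are equal, then $L\le1/\varepsilon$ and $\Pi\le D/\varepsilon$.

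We close this section with the limits of these results. Theorem 4 is asymptotic in the buffer size, although the guarantee (7) behind it is not. We do not claim that the factor $\kappa D^2$ in Theorem 3 is optimal. Random capacities and random turns are not covered, because flows are not increasing functions of these quantities.

## VII. Case Studies

We provide two case studies. In the first, feedback does not change the safety exponent. In the second, it gains the factors of Sec. VI up to constants.

### A. Case Study 1: Networks without diverges

Suppose that all capacities equal one and that each row of $\beta$ is zero or has a single nonzero entry, equal to one. Routes may merge and cross, but they do not split. Suppose also that no route uses two approaches of the same junction. The safe set is $\mathcal S=\{x\succeq0:\|x\|_1\le1\}$, which has the triangular form used in the first case study of [1].

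Define the *effective demand* $w_i^\theta=\theta^{-1}\log\mathbb Ee^{\theta w_i}$. As $\theta$ goes from $0$ to $\infty$, it increases from the mean demand to the worst-case demand. Let $\theta^*$ be the supremum of the $\theta>0$ for which the constant demand $w^\theta$ satisfies Assumption 2.

**Theorem 5.** *For these networks, under Assumptions 1 and 2, $\gamma_{\rm per}(\mathcal S)=\gamma_{\rm fb}(\mathcal S)=\theta^*$.*

*Proof.* Here $\sum_{l\in K}G_{il}\in\{0,1\}$ for every link $i$ and conflict set $K$. Hence $\omega_K(\mathcal S)\le1$, $\psi_l(\theta)=\theta(G^\top w^\theta)_l$ and $\log\mathbb Ee^{\theta\xi_K}=\sum_{l\in K}\psi_l(\theta)$. If $\theta>\theta^*$, this sum is at least $\theta$ for some $K$. Lemma 4 then gives $\gamma_{\rm fb}(\mathcal S)\le\theta$.

If $0<\theta<\theta^*$, there is a constant rational relaxed control with rates $r_l>\psi_l(\theta)/\theta$. We expand (9) along the routes, as is customary for in-trees [11]. With all cumulative quantities equal to zero at negative times, (9) reads $Z_l(t)=\min_{k\ge0}[I_l(t-k-1)+r_lk]$. Substituting repeatedly, starting from the exit links, gives

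$$
\|\tilde x(t)\|_1=\max_{(k_l)\in\mathbb N^n}\Big\{\sum_i\big[\bar w_i(t)-\bar w_i(t-d_i)\big]-\sum_lr_lk_l\Big\},\qquad d_i=\sum_lG_{il}(k_l+1).
$$

Bounding the exponential of the maximum by the sum of the exponentials, we get

$$
\mathbb Ee^{\theta\|\tilde x(t)\|_1}\le\prod_l\sum_{k\ge0}e^{(k+1)\psi_l(\theta)-\theta r_lk}<\infty ,
$$

uniformly in $t$. By Lemma 3, a plan has the same property. Markov's inequality and the argument for (11) give $\gamma_{\rm per}(\mathcal S)\ge\theta$. ∎

For these networks the principle of [1] holds exactly at the level of exponents, with the effective demand in place of the greatest disturbance.

### B. Case Study 2: An arterial with correlated cross streets

Fix $N\ge2$ and $0<\delta<1/2$. All capacities equal one. The network has three parts.

- An arterial consists of links $1,\dots,2N$ in series. Link $1$ receives the constant demand $1/4$.
- Cross streets $1',\dots,N'$ each receive the constant demand $\alpha=\frac34-\frac{1/2+\delta}{N}$. Their vehicles leave the network after one junction.
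- An entry link $0$ receives $w_0\in\{0,1\}$ with equal probabilities. It sends the fraction $1/N$ of its outflow to each cross street.

For $i=1,\dots,N$, links $N+i$ and $i'$ form the two phases of one junction, whose load is $1-\delta/N$. Each of the links $0,\dots,N$ ends at a junction of its own. Thus $D=2$, $\kappa=1$ and $L=2N$. For the unit box $\mathcal S$, we have $\Pi=2N+1+1/N$.

**Theorem 6.** *In this network,*

$$
\liminf_{\delta\to0}\frac{J_{\rm per}}{J_{\rm fb}}\ge\frac L2,\qquad\qquad\frac{\gamma_{\rm fb}(\mathcal S)}{\gamma_{\rm per}(\mathcal S)}\ge\frac\Pi2-2\quad\text{for every }\delta .
$$

*Moreover, $J_{\rm per}\to\infty$ as $\delta\to0$, and both gains are achieved by a controller that uses only past and present states.*

*Proof.* Let $q$ be the process of Proposition 2 with $\zeta=w_0-\frac12-\delta$. Its steps have mean $-\delta$ and variance $1/4$. Let $\theta>0$ solve $\mathbb Ee^{\theta\zeta}=1$.

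*Plans.* Consider a plan of period $T$. If some link $N+i$ has green share below $1/4$, the arterial fills at a linear rate. The cost is then infinite and the exponent is zero. We may therefore assume that every cross street has share at most $3/4$.

Let $X=x_0+\sum_ix_{i'}$. Since $N\alpha=\frac{3N}4-\frac12-\delta$,

$$
X(t)\ge\max_{0\le k\le t}\ \sum_{t'=t-k}^{t-1}\Big[\zeta(t')+\frac{3N}{4}-\sum_iu_{i'}(t')\Big]. \tag{12}
$$

Restrict the maximum to $k\le H$, take expectations, and average over $T$ consecutive times $t\ge H$. The law of $(\zeta(t-1),\dots,\zeta(t-H))$ does not depend on $t$, and the maximum is convex in the controls. By Jensen's inequality, the average is at least $\mathbb Eq(H)$. Letting $H\to\infty$ gives

$$
J_{\rm per}\ge\frac1{8\delta}-\frac12 .
$$

Inequality (12) also gives $X(t)\ge q(t)-NT$. On $m\mathcal S$ we have $X\le(N+1)m$. Proposition 2 then yields $\gamma_{\rm per}(\mathcal S)\le(N+1)\theta$.

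*Feedback.* The controller lets the cross traffic pass and holds back the arterial. Set $w_0(-1)=0$ and $v(0)=0$, and define

$$
y(t)=\alpha+\frac{w_0(t-1)}N,\qquad\varphi(t)=\min\Big(v(t)+\frac14,\ 1-y(t)\Big),\qquad v(t+1)=v(t)+\frac14-\varphi(t).
$$

Here $0\le y(t)\le1$ because $N\ge2$. For $i=1,\dots,N$, use the relaxed control

$$
\tilde u_0=w_0(t-1),\qquad\tilde u_{i'}=y(t),\qquad\tilde u_{N+i}=\varphi(t),\qquad\tilde u_i=\frac14\Big(1-\frac iN\Big)+\frac iN\varphi(t).
$$

It is admissible because $\varphi\ge0$ and $y+\varphi\le1$. It depends only on past arrivals, which can be recovered from the states by (1).

The trajectory $x^*$ of Lemma 3 has $x_0^*(t)=w_0(t-1)$ and $x_i^*(t)=v(t)/N$ for $1\le i\le N$. It vanishes on all other links. It is nonnegative, so both parts of Lemma 3 apply. After rounding, the true state differs from $x^*$ by at most a constant that depends only on $N$.

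By the definition of $\varphi$, we have $Nv(t+1)=(Nv(t)+w_0(t-1)-\frac12-\delta)^+$. Thus $Nv(t+1)=q(t)$. Proposition 2 gives

$$
J_{\rm fb}\le\frac1{8N\delta}+O_N(1).
$$

Each of the links $1,\dots,N$ holds $q/N^2+O_N(1)$ vehicles, and the other links hold $O_N(1)$. Lundberg's inequality and the argument for (11) give $\gamma_{\rm fb}(\mathcal S)\ge N^2\theta$.

The delay ratio therefore has lower limit at least $N=L/2$. The ratio of exponents is at least $N^2/(N+1)\ge N-1\ge\Pi/2-2$. ∎

Since $J_{\rm per}\to\infty$, the additive term in Theorem 3 plays no role in this example. The linear dependence on $L$ in Theorem 3 and on $\Pi$ in Theorem 4 cannot be improved, even for two-phase junctions and a single random input. The example also shows where the gain comes from: one vehicle held on the arterial frees green time at $N$ junctions that all see the same fluctuation.
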